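# Time Division Is Optimal in the Binary CEO Problem at Low Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform binary source is observed by $L$ sensors through conditionally independent memoryless channels. It is reconstructed under Hamming distortion from their separately compressed observations. We determine the least distortion exactly, for every vector of rates whose sum lies below a positive threshold. The channels may be different, asymmetric or continuous, provided that none is useless or noiseless. The threshold depends only on their margin from these two extremes, and not on $L$; we do not evaluate it in general. Below the threshold, it is optimal to divide the source samples among the sensors, so that no sample is described twice. For bit-flipping noise we also obtain an explicit range: at every total rate up to $0.4$ bit, the best sensor alone is optimal among all codes, whatever the number of sensors and their noise levels. This constant cannot be raised to $0.9$.

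## I. Introduction

In the Chief Executive Officer (CEO) problem [2], remote sensors compress noisy observations of a source for a central decoder. The trade-off between rates and distortion is known for a Gaussian source under quadratic distortion. It is open in general for the basic discrete model, in which the source is a fair bit and the distortion is the bit error rate.

The mismatched formulation of [1], [3] avoids this difficulty by having each sensor use an ordinary rate-distortion code for its own observation. Song, Rini, Kipnis and Goldsmith [1] asked how a rate budget should be shared among such sensors. For a binary source they proposed filling the best sensor before activating the next one. They compared this rule with a lower bound for the CEO problem, since the true optimum was not available.

This paper shows that their preference for one description per sample holds at the level of the CEO problem itself, when the rates are small. We prove it for an arbitrary prescribed rate vector and for any observation channels that are neither useless nor noiseless. Each sensor should describe its own share of the samples with a point-to-point code. Neither combining several descriptions of a sample, nor binning, nor algebraic coding can do better. For bit-flipping noise, the encoders of [1] are therefore optimal at low rates once they are told which samples to compress.

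Sec. II formulates the problem and Sec. III reviews earlier work. Sec. IV contains the main theorem. Sec. V gives an explicit range for bit-flipping noise, and Sec. VI concludes. The proofs of the theorems are in the Appendix.

## II. Problem Formulation

The source $X^n$ is i.i.d. and uniform on $\{-1,1\}$. Sensor $l\in\{1,\dots,L\}$ observes $Y_l^n$ through a memoryless channel $P_{Y_l|X}$ with a standard Borel output alphabet. The observations are conditionally independent given $X^n$.

Sensor $l$ sends a function $W_l$ of $Y_l^n$ that takes at most $e^{nR_l}$ values. The decoder computes $\hat X^n\in\{-1,1\}^n$ from all the messages. The Hamming distortion of the code is $(1-\Gamma)/2$, where
$$\Gamma=\frac1n\sum_{i=1}^n\mathbb E[X_i\hat X_i]$$
is its *correlation*. Let $D(R_1,\dots,R_L)$ be the infimum of the distortion over all blocklengths and codes. Let $D_\Sigma(R)$ be its infimum subject to $\sum_lR_l\le R$.

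Put $s_l=\mathbb E[X|Y_l]$ and $\eta_l=\mathbb E s_l^2$. A channel is useless exactly when $\eta_l=0$, and noiseless exactly when $\eta_l=1$. Any finite collection of other channels satisfies, for some $\kappa>0$,
$$\kappa\le\eta_l\le1-\kappa,\qquad l=1,\dots,L.\tag{1}$$

By the indirect source coding theorem [4, Sec. 3.5], the best correlation of sensor $l$ working alone is
$$\beta_l(R)=\max\{\mathbb E[X\hat X]:\ X-Y_l-\hat X,\ I(Y_l;\hat X)\le R\}.$$

Two models serve as examples.

- **Bit-flipping noise.** Here $\Pr(Y_l\ne X)=p_l\le1/2$. Then $\eta_l=(1-2p_l)^2$ and $\beta_l(R)=(1-2p_l)\,\phi^{-1}(\min\{R,\log2\})$, with $\phi$ defined below.
- **Gaussian noise.** Here $Y_l=\sqrt{\gamma_l}X+Z_l$ with $Z_l$ standard normal. Then $0<\eta_l<1$ for every $\gamma_l>0$.

**Notation.** Logarithms are natural, and rates are in nats unless stated otherwise. We write $x_+=\max\{x,0\}$, take $\operatorname{sign}0=1$, and set
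$$\phi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$
Its inverse is taken on $[0,1]$. If $a=\mathbb E[X|U]$, then $I(X;U)=\mathbb E\phi(a)$, and $P_{U|X=x}$ has density $1+xa$ with respect to $P_U$.

## III. Related Results

- **CEO problems.** The quadratic Gaussian region is given in [5], [6], and its rate allocation is studied in [7]. There, at any positive total rate, each additional identical sensor lowers the distortion. The region under logarithmic loss is also known [8], as is the sum rate for binary erasure observations under erasure distortion [9]. For Hamming distortion, [2] gives the error exponent with many sensors at large rates. Work on bit-flipping noise includes lower bounds [10], code design under logarithmic loss [11], and majority voting over compressed observations [12].

- **Converse techniques.** We start from the decomposition behind the Wagner–Anantharam outer bound [9]. Chen, Sun and Xu used that bound for two-terminal coding at low distortions [13] and for doubly symmetric binary sources [14]. The latter is the closest result to ours that we know. It shows that alternating between two encoders minimizes the sum rate at high, equal distortions when the sources are sufficiently correlated. Both observations are reconstructed in that problem. Like [14], we work with posterior means and a reference distribution for the source.

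- **Sums of independent variables.** We use an extension of the Friedgut–Kalai–Naor theorem [15], due to Jendrej, Oleszkiewicz and Wojtaszczyk [16] and to Rubinstein and Safra [17, Th. 4.1]. There is an absolute constant $C_0$ such that, for bounded independent mean-zero $a_1,\dots,a_L$,
$$\min_\pi\sum_{l\ne\pi}\mathbb Ea_l^2\le C_0\operatorname{Var}\Big|\sum_la_l\Big|.\tag{2}$$

## IV. Binary Source with Arbitrary Observation Noise

Define
$$\Gamma_{\rm TD}(R_1,\dots,R_L)=\max_{t_l\ge0,\ \sum_lt_l=1}\ \sum_{l=1}^Lt_l\,\beta_l(R_l/t_l),$$
where a term with $t_l=0$ is zero.

**Proposition 1.** *At all rates, $D(R_1,\dots,R_L)\le(1-\Gamma_{\rm TD})/2$.*

*Proof.* Assign disjoint fractions $t_l$ of the samples to the sensors. Sensor $l$ compresses its share at rate $R_l/t_l$, and the decoder uses that description alone on those samples. ∎

The main result is that this bound is exact at low rates.

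**Theorem 1.** *For every $\kappa\in(0,1/2]$ there is $R_0(\kappa)>0$ with the following property. For every $L$, all channels satisfying (1), and all rates with $\sum_lR_l\le R_0(\kappa)$,*
$$D(R_1,\dots,R_L)=\frac{1-\Gamma_{\rm TD}(R_1,\dots,R_L)}2.$$

*Proof.* See Appendix A. ∎

The optimal shares have a geometric description. For the sensors with positive rate, the tangents to the curves $\beta_l$ at the points $R_l/t_l$ all meet the vertical axis at the same height. As the rates vanish, $t_l$ becomes proportional to $\eta_lR_l$.

The proof has two main parts. First, we fix a sample and condition on all the other source bits. The messages then act as independent test channels, and good performance forces one sensor to dominate. We show that any contribution from the other sensors causes a strict loss.

Second, the dominant sensor might depend on source bits that the decoder cannot see. The Wagner–Anantharam bound allows such hidden coordination. We control it by expanding two mutual informations in opposite time directions. The identity of the dominant sensor then has to be recoverable from noisy observations of the hidden bits. By Witsenhausen's maximal correlation argument [18], it must be almost constant.

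Theorem 1 reduces low-rate allocation to an optimization over single-sensor curves.

**Corollary 1.** *Assume (1) and $R\le R_0(\kappa)$. Then $1-2D_\Sigma(R)$ is the value at $R$ of the concave envelope of $\max_l\beta_l$, and at most two sensors need to be active. One sensor suffices if all the channels are degraded versions of its channel, as happens with Gaussian noise.*

*Proof.* Maximizing $\Gamma_{\rm TD}$ under the sum constraint gives the envelope. With the ratios $R_l/t_l$ fixed, this is a linear program in $t\ge0$ with two constraints, so two nonzero coordinates suffice. Under degradedness, $\max_l\beta_l$ is the curve of the best sensor, which is already concave. ∎

Neither assumption on the source can be dropped.

- **Biased sources.** Let $\Pr(X=1)=0.1$ and $p_1=p_2=0.2$. One observation never overturns the prior, so time division has distortion $0.1$. Two positive observations do overturn it. Sending both observations on a small fraction of the samples is therefore better at all positive rates.
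- **Larger alphabets.** Let $X$ be a pair of fair bits, with each of two sensors seeing a different bit through the same informative channel. At rate $R>0$ per sensor, time division recovers the pair with probability $(1+\beta(2R))/4$. Describing every sample gives the larger value $(1+\beta(R))^2/4$.

## V. An Explicit Range for Bit-Flipping Noise

In the binary model of [1], the sum-rate conclusion holds on a substantial interval that does not depend on the noise.

**Theorem 2.** *For bit-flipping noise with any $L$ and any $0\le p_1\le\dots\le p_L\le1/2$, and for every $R\le0.4\log2$,*
$$D_\Sigma(R)=\frac{1-(1-2p_1)\,\phi^{-1}(R)}2.$$
*If the $p_l$ are equal, this is also $D(R_1,\dots,R_L)$ for every rate vector with sum $R$.*

*Proof.* See Appendix B. ∎

Thus, up to $0.4$ bit, the allocation proposed in [1] is optimal among all codes, and mismatch costs nothing.

Some restriction on the rate is needed, even within the mismatched class. Take three sensors with $p_l=0.2$ and a budget of two bits. The rule of [1, Sec. V] uses two sensors and has error probability $0.2$. Giving $2/3$ bit to each sensor produces independent votes with error probability about $0.237$, and their majority errs with probability about $0.142$. The binary allocation theorem of [1] therefore does not hold at all rates.

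The constant $0.4$ in Theorem 2 cannot be replaced by $0.9$. Take three equal sensors and put $\rho=1-2p$. Suppose that one sensor is optimal at rate $\phi(\tanh z)$. The optimal correlation is concave in the total rate, so every code then obeys the tangent bound
$$z\Gamma/\rho-\sum_lR_l\le\log\cosh z.$$
Majority voting over three descriptions of rate $\phi(\tanh(z/2))$ makes the left side equal to $3\log\cosh(z/2)-O(\rho^2)$. For small $\rho$, this violates the bound once $\cosh(z/2)>(1+\sqrt5)/2$. That condition holds at every rate between $0.893$ bit and one bit.

## VI. Conclusions

For a uniform binary source under Hamming distortion, with channels that are neither useless nor noiseless, time division attains the CEO distortion at every sufficiently small rate vector. For bit-flipping noise, the largest budget up to which one sensor is always optimal lies between $0.4$ and $0.893$ bit. We have not determined that budget, nor treated noiseless sensors in Theorem 1. The higher rates at which voting helps also remain open.

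## References

[1] R. Song, S. Rini, A. Kipnis and A. J. Goldsmith, "Optimal rate allocation in mismatched multiterminal source coding," arXiv:1605.03755, 2016.

[2] T. Berger, Z. Zhang and H. Viswanathan, "The CEO problem," *IEEE Trans. Inf. Theory*, 1996.

[3] A. Kipnis, S. Rini and A. J. Goldsmith, "Multiterminal compress-and-estimate source coding," *Proc. ISIT*, 2016; see also arXiv:1602.02201.

[4] T. Berger, *Rate Distortion Theory*, Prentice-Hall, 1971.

[5] V. Prabhakaran, D. Tse and K. Ramchandran, "Rate region of the quadratic Gaussian CEO problem," *Proc. ISIT*, 2004.

[6] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, 2005.

[7] J. Chen, X. Zhang, T. Berger and S. B. Wicker, "An upper bound on the sum-rate distortion function and its corresponding rate allocation schemes for the CEO problem," *IEEE J. Sel. Areas Commun.*, 2004.

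[8] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, 2014.

[9] A. B. Wagner and V. Anantharam, "An improved outer bound for multiterminal source coding," *IEEE Trans. Inf. Theory*, 2008.

[10] X. He, X. Zhou, P. Komulainen, M. Juntti and T. Matsumoto, "A lower bound analysis of Hamming distortion for a binary CEO problem with joint source-channel coding," *IEEE Trans. Commun.*, 2016.

[11] M. Nangir, R. Asvadi, M. Ahmadian-Attari and J. Chen, "Analysis and code design for the binary CEO problem under logarithmic loss," arXiv:1801.00435, 2018.

[12] T. Murayama and P. Davis, "A large deviations result for aggregation of independent noisy observations," arXiv:1102.2946, 2011.

[13] J. Chen, H. Sun and Y. Xu, "Rate region of two-terminal source coding at low distortions," arXiv:2612.09050, 2026.

[14] J. Chen, H. Sun and Y. Xu, "Sum-rate of two-terminal source coding with doubly symmetric binary sources and equal Hamming distortion," arXiv:2612.36420, 2026.

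[15] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, 2002.

[16] J. Jendrej, K. Oleszkiewicz and J. O. Wojtaszczyk, "On some extensions of the FKN theorem," *Theory of Computing*, 2015.

[17] A. Rubinstein and M. Safra, "Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input," arXiv:1512.09045, 2015.

[18] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.

[19] E. Abbe and E. Boix-Adserà, "Subadditivity beyond trees and the chi-squared mutual information," *Proc. ISIT*, 2019.

## Appendix

### A. Proof of Theorem 1

Throughout, the constants in $O(\cdot)$, the positive constants $c$, and the required smallness of $\lambda$ depend only on $\kappa$.

#### 1) Single-sensor operating points

Drop the sensor index. The usual variational formula gives, for $\theta>0$,
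$$K(\theta):=\max_{P_{\hat X|Y}}\{\theta\,\mathbb E[X\hat X]-I(Y;\hat X)\}=\max_{0\le q\le1}\mathbb E\log N,\qquad N=qe^{\theta s}+(1-q)e^{-\theta s}.$$
The last objective is strictly concave in $q$ and vanishes at $q=0,1$. Its maximizer is therefore unique, interior and continuous in $\theta$. For this $q$, set
$$\Lambda(u)=\log\mathbb E[e^{us}/N],\qquad b^\pm=\Lambda'(\pm\theta).$$
By stationarity, the two numbers $\mathbb E[e^{\pm\theta s}/N]$ are equal. Their average with weights $q,1-q$ is one, so $\Lambda(\pm\theta)=0$.

The derivative $\Lambda''(u)$ is the variance of $s\in[-1,1]$ under a tilted law. Hence
$$\Lambda''(u)=\eta+O(|u|+\theta),\qquad \Lambda''(u)\le1-\Lambda'(u)^2.\tag{3}$$
Taylor's formula now gives $b^\pm=\pm\eta\theta+O(\theta^2)$. Since $qb^++(1-q)b^-=\mathbb Es=0$, we get $q=1/2+O(\theta)$, and then $K(\theta)=\eta\theta^2/2+O(\theta^3)$.

The optimal test channel is $\Pr(\hat X=1|Y)=qe^{\theta s}/N$. Its correlation and rate are
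$$\bar\beta=qb^+-(1-q)b^-,\qquad \bar R=\theta\bar\beta-K(\theta)=\eta\theta^2/2+O(\theta^3).$$
Because $\bar R>0$, the variational formula shows that $K(\theta)/\theta$ is strictly increasing.

For small $\lambda>0$, define $\theta_l$ by $K_l(\theta_l)/\theta_l=\lambda/2$, and put $\mu_l=\lambda/\theta_l$. All these quantities are continuous in $\lambda$, and
$$\mu_l=\eta_l+O(\lambda),\quad b_l^\pm=\pm\lambda+O(\lambda^2),\quad \bar R_l=\frac{\lambda^2}{2\eta_l}+O(\lambda^3),\quad \lambda\bar\beta_l-\mu_l\bar R_l=\frac{\lambda^2}2.\tag{4}$$

We will prove that, for all $\lambda\le\lambda_0(\kappa)$, every code satisfies
$$\lambda\Gamma-\sum_l\mu_lR_l\le\lambda^2/2.\tag{5}$$

This implies the theorem with $R_0=\lambda_0^2/4$. The case of zero total rate is trivial. Otherwise, $\sum_lR_l/\bar R_l$ is at most one at $\lambda_0$ and tends to infinity as $\lambda\to0$. Choose $\lambda$ so that it equals one, and put $t_l=R_l/\bar R_l$. Then (4) and (5) give $\Gamma\le\sum_lt_l\bar\beta_l\le\Gamma_{\rm TD}$.

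#### 2) Bounds in terms of posterior means

Order the sensors so that $\mu_1\ge\dots\ge\mu_L$, and put $k=1-\mu_1\ge\kappa/2$. Define
$$F_l^0(a)=\mu_l\sup_u\{ua-\log\mathbb Ee^{us_l}\},\qquad F_l^1(a)=\mu_l\sup_u\{ua-\Lambda_l(u)\}.$$
Let $X-Y_l-U$ and $a=\mathbb E[X|U]=\mathbb E[s_l|U]$. Applying the Donsker–Varadhan inequality to $P_{Y_l|U}$ and averaging gives
$$\mu_lI(Y_l;U)\ge\mathbb EF_l^m(a)-m\lambda^2/2,\qquad m\in\{0,1\}.\tag{6}$$

The function $F_l^0$ vanishes at zero together with its derivative. For $\sigma=\pm1$, the tangent to $F_l^1$ at $b_l^\sigma$ is $a\mapsto\sigma\lambda a$. The bounds (3) also hold with $\theta=0$ and $N=1$. The second of them shows that $F_l^m-\mu_l\phi$ is convex on $[-1,1]$, with the value $+\infty$ allowed.

Fix a small absolute constant $\varepsilon\le1/20$, to be specified below. By the first bound in (3), there is $\omega=\omega(\kappa)>0$ such that, for small $\lambda$, the functions $\Psi_l^m=F_l^m-\mu_1\phi$ satisfy
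$$(\Psi_l^m)''\ge k(1-\varepsilon)\quad\text{and}\quad\phi''\le1+\varepsilon\qquad\text{on }[-\omega,\omega].\tag{7}$$

With $\xi_j^\sigma=\operatorname{artanh}b_j^\sigma$, the tangent to $\Psi_j^1$ at $b_j^\sigma$ is
$$T_j^\sigma(x)=\sigma\lambda x-\mu_1(\xi_j^\sigma x-\log\cosh\xi_j^\sigma).$$
Write it as $(\alpha_0+\alpha\sigma)x+\alpha_1+\alpha_2\sigma$. The coefficients depend on $j$, but for every $j$,
$$\alpha=k\lambda+O(\lambda^2),\qquad\alpha_1=(1-k)\lambda^2/2+O(\lambda^3),\qquad\alpha_2=O(\lambda^3).\tag{8}$$

Finally, put
$$\phi_\lambda(x)=\max_{|\xi|\le2\lambda}\{\xi x-\log\cosh\xi\}.$$
This convex function equals $\phi$ for $|x|\le\tanh2\lambda$ and continues along its tangents outside that interval. Thus $\phi-\phi_\lambda$ is nonnegative and convex.

#### 3) Stability for independent test channels

Let $U_1,\dots,U_L$ be produced from $Y_1,\dots,Y_L$ by independent test channels. Put $a_l=\mathbb E[X|U_l]$ and $A_l=\mathbb E[X|U_l,\dots,U_L]$. Define
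$$G_j=\max_f\mathbb ET_j^{f}(X)+\sum_{l\ge2}(\mu_{l-1}-\mu_l)\mathbb E\phi_\lambda(A_l)-\sum_l\mu_lI(Y_l;U_l|X),$$
where $f$ ranges over $\pm1$-valued functions of $U_1,\dots,U_L$. The distance from the scheme that uses only sensor $\pi$ is measured by
$$\Delta_\pi=\mathbb E\min_\sigma(a_\pi-b_\pi^\sigma)^2+\sum_{l\ne\pi}\mathbb Ea_l^2.$$

**Lemma 1.** *For small $\lambda$ and any such test channels, there is an index $\pi$ such that, for all $j$,*
$$G_j\le\lambda^2/2-c\Delta_\pi+O(\lambda^3)\mathbf 1\{j\ne\pi\}.$$

*Proof. Step 1: truncation.* Clip $a_l$ to $[-\omega,\omega]$. Then scale down whichever of its positive and negative parts has the larger mean, obtaining a mean-zero variable $\tilde a_l$. The second operation moves the variable by no more in $L^1$ than the first.

Let $\psi=F_l^m-\mu_l\phi$, with its tangent at zero subtracted. By (7), $\psi''\ge\kappa/4$ on $[-\omega,\omega]$. Clipping therefore lowers $\psi$ by at least $\kappa\omega/4$ per unit of displacement, and scaling down does not raise it. Hence
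$$\mathbb E\psi(a_l)\ge\mathbb E\psi(\tilde a_l)+\tfrac{\kappa\omega}8\,\mathbb E|a_l-\tilde a_l|.\tag{9}$$

Put $\tau=\sum_l\mathbb E|a_l-\tilde a_l|$. Let $\mathbb E_0$ denote expectation under the product of the marginals of $X,U_1,\dots,U_L$. The true law has density $\prod_l(1+Xa_l)$ with respect to this product. Let $\tilde{\mathbb E}$ refer to the law with density $\prod_l(1+X\tilde a_l)$. Replacing one factor at a time shows that the two densities are within $\tau$ in $L^1$.

The first two terms of $G_j$ are maxima of expected payoffs of size $O(\lambda)$, with bounded total weight. They change by $O(\lambda\tau)$ when we pass to the new law. Under that law the $U_l$ are still conditionally independent given $X$, so
$$I(X;U_l,\dots,U_L)\le\sum_{r\ge l}\mathbb E\phi(\tilde a_r).$$
The second term of $G_j$ is then at most $\sum_l(\mu_1-\mu_l)\mathbb E\phi(\tilde a_l)$.

For the third term, use $I(Y_l;U_l|X)=I(Y_l;U_l)-\mathbb E\phi(a_l)$ together with (6) and (9). For any choice of $m_l\in\{0,1\}$, we obtain
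$$G_j+c\tau\le\max_f\tilde{\mathbb E}T_j^f(X)-\sum_l\big(\mathbb E\Psi_l^{m_l}(\tilde a_l)-m_l\lambda^2/2\big).\tag{10}$$

Define $\tilde\Delta_\pi$ from the $\tilde a_l$ as $\Delta_\pi$ was defined from the $a_l$. Then $\Delta_\pi\le2\tilde\Delta_\pi+2\tau$. It suffices to bound the right side of (10) as in the lemma, with $\tilde\Delta_\pi$ in place of $\Delta_\pi$.

*Step 2: schemes far from a single sensor.* Put $S=\sum_l\tilde a_l$, $V=\sum_l\mathbb E\tilde a_l^2$ and $\beta=\max_f\tilde{\mathbb E}[fX]$. For every $\pi$ we have $\tilde\Delta_\pi\le V+2\lambda^2$.

Expanding the density gives
$$\beta=\mathbb E_0\Big|\sum_{|J|\text{ odd}}\ \prod_{l\in J}\tilde a_l\Big|.$$
These products are orthogonal, and those of degree $d$ have total second moment at most $V^d/d!$. Therefore
$$\beta\le\min\{1,\sqrt{\sinh V}\}\le2\sqrt V,\qquad\beta\le\mathbb E_0|S|+\sqrt{\sinh V-V}.$$

With all $m_l=0$, (7) and (8) bound the right side of (10) by
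$$\frac{(1-k)\lambda^2}2+(k\lambda+O(\lambda^2))\beta-\frac{k(1-\varepsilon)V}2+O(\lambda^3).$$
If $V\ge100\lambda^2$, this is at most $\lambda^2/2-kV/5$, which suffices. If $V<100\lambda^2$, it is at most
$$\frac{\lambda^2}2-\frac k2\,\mathbb E_0(|S|-\lambda)^2+50k\varepsilon\lambda^2+O(\lambda^3).$$
This suffices when $\mathbb E_0(|S|-\lambda)^2\ge200\varepsilon\lambda^2$, since $\tilde\Delta_\pi\le102\lambda^2$. In both cases any $\pi$ can be chosen.

*Step 3: schemes close to a single sensor.* In the remaining case, $V<100\lambda^2$ and $\operatorname{Var}_0|S|\le\mathbb E_0(|S|-\lambda)^2<200\varepsilon\lambda^2$. Choose $\pi$ by (2), and write
$$a=\tilde a_\pi,\qquad g=\operatorname{sign}a,\qquad e=a-b_\pi^g,\qquad w=\sum_{l\ne\pi}\mathbb E\tilde a_l^2.$$
By (2), the triangle inequality and $\mathbb Ea=0$, there is an absolute constant $C$ with
$$w+\mathbb Ee^2\le C\varepsilon\lambda^2,\qquad|\mathbb Eg|\le C\sqrt\varepsilon.\tag{11}$$

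Take $j=\pi$, $m_\pi=1$ and all other $m_l=0$. By (7), the right side of (10) is at most
$$\frac{\lambda^2}2+\max_f\tilde{\mathbb E}\big[T_\pi^f(X)-T_\pi^g(X)\big]-\frac{k(1-\varepsilon)}2(\mathbb Ee^2+w).\tag{12}$$
The middle term is the gain from allowing the other sensors to overrule sensor $\pi$.

Let $B$ be the posterior mean of $X$ given those other sensors, under the new law. Then
$$\mathbb EB^2\le2\mathbb E\phi(B)\le2\sum_{l\ne\pi}\mathbb E\phi(\tilde a_l)\le(1+\varepsilon)w.$$
Take $U_\pi$ independent of the other group, each with its own marginal law. The density is then $(1+Xa)(1+XB)$, and the gain is
$$\mathbb E\big[(f-g)\big(\alpha(a+B)+\alpha_2(1+aB)\big)\big]\le2\alpha\,\mathbb E(-gB-|a|+\zeta)_+,$$
where $\zeta=2|\alpha_2|/\alpha=O(\lambda^2)$. We split the last expectation into two events.

- On $\{|a|\ge0.9\lambda\}$, the integrand is at most $(-gB-0.8\lambda)_+\le(-gB)_+^2/(3.2\lambda)$. For small $\varepsilon$, (11) gives $\Pr(g=\pm1)\le0.6$. This event contributes at most $1.2\alpha\,\mathbb EB^2/(3.2\lambda)\le0.4kw$.
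- On $\{|a|<0.9\lambda\}$, we have $|e|\ge\lambda/20$. The event thus has probability at most $400\,\mathbb Ee^2/\lambda^2$. It is independent of $B$, and the integrand is at most $|B|+\zeta$. By (11), its contribution is at most an absolute constant times $k\sqrt\varepsilon\,\mathbb Ee^2$. For small $\varepsilon$ this is at most $0.4k\,\mathbb Ee^2$.

These two requirements fix $\varepsilon$. It follows that (12) is at most
$$\frac{\lambda^2}2-\frac k{20}(\mathbb Ee^2+w)\le\frac{\lambda^2}2-\frac k{20}\tilde\Delta_\pi.$$
For $j\ne\pi$, only the first term on the right of (10) changes. By (8) and $\beta=O(\lambda)$, it changes by $O(\lambda^3)$. ∎

#### 4) From test channels to arbitrary codes

Fix a code, and define
$$x_{l,i}=\mathbb E[X_i|W_l,\dots,W_L,X^{i-1}],\qquad x_{L+1,i}=0,\qquad U_{l,i}=(W_l,Y_{l,i+1}^n).$$
The messages are conditionally independent given $X^n$. Hence
$$\begin{aligned}nR_l&\ge H(W_l|W_{l+1},\dots,W_L)\\&=I(X^n;W_l|W_{l+1},\dots,W_L)+I(Y_l^n;W_l|X^n)\\&=\sum_{i=1}^n\big\{\mathbb E\phi(x_{l,i})-\mathbb E\phi(x_{l+1,i})+I(Y_{l,i};U_{l,i}|X^n)\big\}.\end{aligned}\tag{13}$$
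The first mutual information was expanded forward in time, and the second backward.

Fix $i$, condition on a value of $X^{i-1}$, and drop the index $i$. Write $X^+=X_{i+1}^n$. Given $X^+$, the variables $U_l$ arise from $Y_l$ through independent test channels. Thus $G_j$, the index $\pi$ of Lemma 1, and $\Delta=\Delta_\pi$ are functions of $X^+$.

Each $x_{l+1}$ is a conditional expectation of $x_l$, and $\phi-\phi_\lambda$ is convex. Replacing $\phi$ by $\phi_\lambda$ and summing by parts gives
$$\sum_l\mu_l\,\mathbb E[\phi(x_l)-\phi(x_{l+1})]\ge\mu_1\mathbb E\phi_\lambda(x_1)-\sum_{l\ge2}(\mu_{l-1}-\mu_l)\mathbb E\phi_\lambda(x_l).$$
By Jensen's inequality, $\mathbb E\phi_\lambda(x_l)\le\mathbb E\phi_\lambda(A_l)$, where now $A_l=\mathbb E[X|U_l,\dots,U_L,X^+]$. Taking $\xi=\xi_j^{\hat X}$ in the definition of $\phi_\lambda$ also gives
$$\lambda\mathbb E[X\hat X]-\mu_1\mathbb E\phi_\lambda(x_1)\le\mathbb ET_j^{\hat X}(X).$$
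By (13), the left side of (5) is therefore at most the average of $\mathbb EG_j$ over $i$ and $X^{i-1}$. The index $j$ may depend on $i$ and $X^{i-1}$, but not on $X^+$.

Choose $j$ to be the most likely value of $\pi$. Lemma 1 gives
$$\mathbb EG_j\le\lambda^2/2-c\,\mathbb E\Delta+O(\lambda^3)\Pr(\pi\ne j).\tag{14}$$
It remains to bound this probability.

Given $Y_{l,i+1}^n$, the future $X^+$ is independent of $(X,Y_l^n)$. Hence $a_l=\mathbb E[X|U_l,X^+]=\mathbb E[X|U_l]$ is a function of $Y_l^n$ alone.

Conditional expectation given $Y_l^n$ maps the orthonormal functions $\prod_{r\in J}X_r$ of $X^+$ to orthogonal functions of squared norm $\eta_l^{|J|}$. So, for any functions $u$ and $\hat u$,
$$\mathbb E\big(u(X^+)-\hat u(Y_l^n)\big)^2\ge(1-\eta_l)\operatorname{Var}u(X^+).$$
Apply this with $u=\mathbf 1\{\pi=l\}$ and $\hat u=\mathbf 1\{|a_l|>\lambda/2\}$. Since $j$ is the most likely value,
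$$\Pr(\pi\ne j)\le\sum_l\operatorname{Var}\mathbf 1\{\pi=l\}\le\frac1\kappa\sum_l\Pr\big(\mathbf 1\{\pi=l\}\ne\mathbf 1\{|a_l|>\lambda/2\}\big)\le\frac{9\,\mathbb E\Delta}{\kappa\lambda^2}.$$
The last step is Markov's inequality, using $|b_l^\pm|\ge5\lambda/6$.

The last term in (14) is thus $O(\lambda)\,\mathbb E\Delta$. For small $\lambda$ we obtain $\mathbb EG_j\le\lambda^2/2$, which proves (5). ∎

### B. Proof of Theorem 2

We need explicit two-variable inequalities in place of (2).

**Lemma 2.** *Let $A,B$ be bounded independent mean-zero variables with variances $v\ge w$, and let $\delta=\mathbb E|A+B|$.*

*(a) For $r\ge2$, $\delta^r\le\mathbb E|A|^r+\mathbb E|B|^r$.*

*(b) If $v\ge1.92w$, then $\delta^2\le v+0.64w$.*

*(c) If $v\le2w$, then $\delta^2\le0.88(v+w)$.*

*Proof.* As in [17], we use the fact that every mean-zero law is a mixture of mean-zero laws on at most two points. Put $f=\operatorname{sign}(A+B)$.

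(a) By Jensen's inequality we may take both variables two-valued. The claim is immediate if $f$ depends on at most one of them. Otherwise, after negating $A,B,f$ if necessary, $f=1$ exactly when both variables take their larger values.

Let those values have probabilities $s$ for $A$ and $t$ for $B$. By symmetry assume $s\le t$. Both mixed sums are nonpositive, so the mean-zero conditions give $(1-s)(1-t)\le st$. Hence $t\ge1/2$.

Put $f_1=\mathbb E[f|A]$ and $f_2=\mathbb E[f|B]-(2s-1)$. Then $\delta=\mathbb E[f_1A]+\mathbb E[f_2B]$, and
$$\mathbb E|f_1|^q+\mathbb E|f_2|^q=s(2t-1)^q+1-s+(1-t)(2s)^q.$$
This expression is convex in $q$. It equals $1$ at $q=1$ and $1-4s(1-t)(t-s)\le1$ at $q=2$. Hölder's inequality with $q=r/(r-1)$ proves (a).

(b), (c). We first show that, for every $z>0$,
$$2z\delta\le v+\max\{z^2+0.64w,\ 2z\sqrt w\},\tag{15}$$
without assuming $v\ge w$. Both sides are affine in the law of $A$, so we may take $A$ two-valued. The degenerate case $A=0$ is immediate.

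Let $\sigma=|\mathbb E\operatorname{sign}A|$, and let $t$ be the probability of the values of $B$ at which $f$ depends on $A$. For $P=\operatorname{Var}\mathbb E[f|A]$ and $Q=\operatorname{Var}\mathbb E[f|B]$, we have
$$P=t^2(1-\sigma^2),\qquad Q=1-t(1-\sigma^2)-(\mathbb Ef)^2,\qquad|\mathbb Ef|\ge u:=(t\sigma+t-1)_+.$$
These relations imply
$$P+Q+0.8PQ\le1.\tag{16}$$
To check this, replace $Q$ by its upper bound $1-t(1-\sigma^2)-u^2$.

- If $u=0$, then $1-P-Q-PQ=t(1-\sigma^2)\big((1-t)^2-t^2\sigma^2\big)\ge0$.
- If $u>0$, put $N=t(1-t)(1-\sigma^2)\le1/4$. Then $PQ=(1+u)^2N$, and $1-P-Q=u^2+N\ge(1+4u^2)N\ge0.8(1+u)^2N$.

Now put $x=\sqrt Q$ and $y=\sqrt w/z$. Since $\delta\le\sqrt{vP}+\sqrt{wQ}$, we have $2z\delta\le v+z^2(P+2xy)$. By (16), $P\le(1-x^2)/(1+0.8x^2)$.

- If $x\le0.4$, then $P\le1-x^2/0.64$, so $P+2xy\le1+0.64y^2$.
- If $x\ge0.4$, use $P\le1.25(1-x)$. The resulting bound is affine in $x$. At $x=0.4$ it is $0.75+0.8y\le1+0.64y^2$, and at $x=1$ it is $2y$.

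This proves (15).

Parts (b) and (c) are trivial if $w=0$. For (b), take $z=\sqrt{v+0.64w}\ge1.6\sqrt w$, for which the first term in the maximum is the larger. Part (c) follows from (b) when $v/w\in[1.92,2]$. When $v/w\in[1,1.92]$, take $z=1.6\sqrt w$ to get
$$\delta^2\le w\Big(1+\frac v{3.2w}\Big)^2\le0.88(v+w).$$
The last inequality holds at both endpoints, and hence throughout by convexity. ∎

We turn to the theorem. Achievability follows from Proposition 1. Put $\rho=1-2p_1$. The case $\rho=0$ is trivial, and $\rho=1$ is Shannon's converse. So assume $0<\rho<1$ and $R>0$. Let $d=\phi^{-1}(R)$. Since $\phi(0.71)>0.4\log2$, we have $d<0.71$.

*Step 1: splitting the cost.* Consider independent test channels, and put $m_l=\mathbb E[X|U_l]/\rho$. Since $|m_l|\le|\mathbb E[Y_l|U_l]|$,
$$I(Y_l;U_l|X)\ge\tfrac{1-\rho^2}2\,\mathbb E\psi(m_l),\qquad\psi(m):=\frac{2(\phi(m)-\phi(\rho m))}{1-\rho^2}.$$
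With $t=\rho^2$, write $\psi(m)=J(m)+e(m^2)$, where
$$J(m)=\frac{m\operatorname{artanh}(\rho m)}\rho=\sum_{k\ge1}\frac{t^{k-1}m^{2k}}{2k-1},\qquad e(v)=\sum_{k\ge2}\Big(\frac{1+t+\dots+t^{k-1}}k-t^{k-1}\Big)\frac{v^k}{2k-1}.$$
Both series have nonnegative coefficients.

For $j\ge1$ and $v\le5/8$, the coefficient of $t^j$ in $e'(v)$ is
$$\sum_{i>j}\frac{v^i}{2i+1}-\frac{jv^j}{2j+1}\le v^j\Big(\frac v{5(1-v)}-\frac13\Big)\le0.$$
Thus $e'(d^2)$ is largest at $t=0$. Using $\operatorname{artanh}0.71<0.8875$, we get
$$\nu:=e'(d^2)\le\frac{\operatorname{artanh}d}d-1\le\frac14,\qquad e(d^2)\le\frac{\nu d^2}2.\tag{17}$$

*Step 2: grouping the sensors.* For a set $\mathcal S$ of sensors, let $M_{\mathcal S}=\mathbb E[X|U_{\mathcal S}]/\rho$ and $v(\mathcal S)=\mathbb EM_{\mathcal S}^2$.

The function $v$ is subadditive on disjoint sets; inequalities of this kind are studied in [19]. Indeed, let $A,B$ be the posterior means of two disjoint groups, taken independent. The posterior mean of their union has second moment
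$$1-\mathbb E\frac{(1-A^2)(1-B^2)}{1+AB}\le\mathbb EA^2+\mathbb EB^2-\mathbb EA^2\,\mathbb EB^2+\mathbb EA^3\,\mathbb EB^3\le\mathbb EA^2+\mathbb EB^2,$$
where we used $1/(1+x)\ge1-x$.

Call $\mathcal S$ *heavy* if $v(\mathcal S)>2v(\mathcal S^c)$. Either some partition has no heavy side, or some single sensor is heavy. To see this, suppose that every partition has a heavy side, and take a minimal heavy set $\mathcal S$. If it splits into nonempty sets $\mathcal S_1,\mathcal S_2$, then both their complements are heavy, so
$$2v(\mathcal S_1)<v(\mathcal S_2)+v(\mathcal S^c),\qquad2v(\mathcal S_2)<v(\mathcal S_1)+v(\mathcal S^c).$$
Adding these gives $v(\mathcal S)<2v(\mathcal S^c)$, a contradiction.

*Step 3: a supporting line.* Let $\delta=\max_f\mathbb E[fX]/\rho$. For every $\mathcal S$, we have $\delta=\mathbb E|M_{\mathcal S}+M_{\mathcal S^c}|$ with the two summands taken independent.

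Log-likelihood ratios add, and $\mathbb E[a\operatorname{artanh}a]=\mathbb E[X\operatorname{artanh}a]$ for any posterior mean $a$. Hence $\mathbb EJ(M_{\mathcal S})=\sum_{l\in\mathcal S}\mathbb EJ(m_l)$. Applying Lemma 2(a) to the powers $4,6,\dots$, and Jensen's inequality to $e$, gives
$$\sum_l\mathbb E\psi(m_l)\ge J(\delta)-\delta^2+\Sigma,\qquad\Sigma:=v(\mathcal S)+v(\mathcal S^c)+\sum_le\big(v(\{l\})\big).$$

We claim that $\mathcal S$ can be chosen so that
$$\Sigma\ge d^2+e(d^2)+2(1+\nu)d(\delta-d).\tag{18}$$
If some partition has no heavy side, Lemma 2(c) gives
$$\Sigma\ge\delta^2/0.88\ge2(1+\nu)d\delta-0.88(1+\nu)^2d^2.$$
Then (18) follows from (17), because $0.88(1+\nu)^2\le1+3\nu/2$ on $[0,1/4]$.

Otherwise let $\mathcal S$ be a heavy singleton, with $v=v(\mathcal S)$ and $w=v(\mathcal S^c)$. Convexity of $e$ and Lemma 2(b) give
$$\Sigma\ge(1+\nu)v+w+e(d^2)-\nu d^2\ge(1+\nu)\delta^2+e(d^2)-\nu d^2.$$
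Now (18) follows from $\delta^2\ge2d\delta-d^2$.

Adding the tangent at $d$ of the convex function $J(\delta)-\delta^2$, we obtain
$$\sum_l\mathbb E\psi(m_l)\ge\psi(d)+\psi'(d)(\delta-d).\tag{19}$$

*Step 4: arbitrary codes.* Sum (13) over $l$. The terms in $\phi$ telescope, and their time average is at least $\phi(\Gamma)$ by Jensen's inequality. Apply (19) conditionally on the source bits other than $X_i$. The average of $\delta$ is at least $\Gamma/\rho$, so
$$R\ge\phi(\Gamma)+\tfrac{1-\rho^2}2\big[\psi(d)+\psi'(d)(\Gamma/\rho-d)\big].$$
The right side is strictly increasing for $\Gamma\ge0$, and it equals $\phi(d)=R$ at $\Gamma=\rho d$. Hence $\Gamma\le\rho d$. ∎
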